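# Exactly Feasible Distributed Optimization Over Nonidentical Constraints by Random Chords

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many communication rounds are needed to satisfy all local constraints of a network exactly. Each of $N$ agents on a fixed, strongly connected digraph of diameter $\Delta$ can project onto its own closed convex set in $\mathbb R^m$. The feasible set lies in a known ball and contains a ball that is $R$ times smaller and has an unknown center. The classical perceptron argument finds a feasible point in $O(\Delta R^2)$ rounds. We give a randomized algorithm that needs $O(\Delta R\min\{R,\sqrt{\log(2mR)}\})$ expected rounds. For large $R$ and $m\ge R^6$, this order is optimal among algorithms making at most $\exp(m^{1/4})$ projections per agent. For convex Lipschitz costs with a strongly convex sum and locally computable proximal maps, we also determine the optimal round complexity of finding an exactly feasible, $\varepsilon$-optimal point when $R$ and $m$ are large enough. These bounds allow messages of any size. Messages of $O(m)$ numbers suffice after a set-up phase, at the price of a factor $O(\sqrt{\log N})$.**

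***Index Terms*—Distributed optimization, nonidentical constraints, exact feasibility, unbalanced digraphs, randomized algorithms, lower bounds.**

## I. Introduction

In distributed constrained optimization, each agent knows one part of the cost and one part of the constraints. The constraints often express safety or capacity limits, so a decision can be used only if it satisfies all of them.

Projected consensus methods for nonidentical constraints were analyzed in [2]. On unbalanced digraphs, [3] obtained an $O(\ln T/\sqrt T)$ rate with row stochastic weights. For strongly convex problems, [4] and [5] obtained $O(1/T)$ rates using column stochastic weights. Huang, Fan, and Cheng [1] reported the same rate with row stochastic weights alone and compared it with the centralized rate.

That comparison leaves a gap. The centralized projected method produces feasible points, whereas the distributed estimates are only guaranteed to approach the feasible set. The feasible point in the main theorem of [1] is an average of projections onto the whole intersection, which no agent can evaluate. The penalty methods of [6] likewise guarantee approximate feasibility. Exact feasibility is available with more information, such as explicit coupling constraints [7] or a known interior point of each set [8].

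Suppose that only projections are available, and let $R$ be the ratio between an outer and an inner radius of the feasible set. The perceptron argument [9] then gives a feasible point within $R^2$ corrections. Many other projection methods terminate finitely; see [10], [11] and their references. Cutting-plane methods [13] depend logarithmically on $R$, but their bounds grow linearly with the dimension. For $N$ explicit halfspaces, the smooth perceptron [12] needs only $O(R\sqrt{\log N})$ iterations. It uses the slack of each inequality, whereas a projection returns a point of the set unchanged and reveals no slack. To our knowledge, no bound of order $o(R^2)$ with only logarithmic dependence on the dimension was known for general convex sets. Table I summarizes these results.

**TABLE I. Guarantees under nonidentical constraints**

| Work | Access to constraints | Feasibility | Guarantee |
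|---|---|---|---|
| [3] | projections | asymptotic | error $O(\ln T/\sqrt T)$ |
| [1], [4], [5] | projections | asymptotic | error $O(1/T)$ |
| [9] | separation or projections | exact | $R^2$ corrections |
| [12] | explicit halfspaces | exact | $O(R\sqrt{\log N})$ iterations |
| This work | projections | exact | $O(R\sqrt{\log(2mR)})$ expected steps |

Under Assumptions 1 and 2 below, and with unrestricted messages, the contributions are as follows.

1) We break the $R^2$ barrier for general convex sets. A feasible point is found in $O(\Delta R\min\{R,\sqrt{\log(2mR)}\})$ expected rounds. The algorithm looks for midpoints of random chords of the feasible set.

2) We prove a matching lower bound for randomized algorithms, for large $R$, $m\ge R^6$, and at most $\exp(m^{1/4})$ projections per agent. Thus even the factor $\sqrt{\log m}$ is necessary. For contrast, deterministic algorithms need order $\Delta R^2$ rounds when the dimension is large relative to their number of projections. Randomization therefore gives a nearly quadratic speedup.

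3) For $L$-Lipschitz convex costs with a $\mu$-strongly convex sum and local proximal maps, an exactly feasible $\varepsilon$-optimal point, $\varepsilon\le (NL)^2/\mu$, is found in
$$O\Big(\Delta R\Big[\frac{NL}{\sqrt{\mu\varepsilon}}+\min\{R,\sqrt{\log(2mR)}\}\Big]\Big)$$
expected rounds. This is optimal for large $R$ and polynomially large dimension, under the same projection budget.

Section II gives preliminaries. Section III presents the problem, the algorithm, and the technical lemmas. Section IV proves the upper bounds, Section V constructs a worst-case example, and Section VI concludes.

## II. Preliminaries

### A. Notations

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, $P_C$ is the projection onto $C$, and $a_+=\max\{a,0\}$. All constants hidden in $O(\cdot)$ are absolute. Arithmetic and projections are exact.

The vectors $\xi,\xi'\in\mathbb R^m$ are independent standard Gaussians. For $0<s<1$ and a square-integrable function $\varphi$, define
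$$(T_s\varphi)(\xi)=\mathbb E_{\xi'}\,\varphi\big(s\xi+\sqrt{1-s^2}\,\xi'\big).$$
This is the Ornstein–Uhlenbeck operator. It preserves means and evenness, and it multiplies the Hermite component of degree $k$ by $s^k$ [14]. An even function has no component of degree one. Hence, for even scalar or vector-valued $\varphi$,
$$\mathbb E\|T_s\varphi-\mathbb E\varphi\|^2\le s^4\,\mathbb E\|\varphi-\mathbb E\varphi\|^2. \tag{1}$$

### B. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G$. In each round, every agent broadcasts a message and receives the messages of its in-neighbors. Local computation takes place between rounds.

*Assumption 1:* The digraph $\mathcal G$ is fixed and strongly connected, with diameter $\Delta$. Each agent knows its index, $N$, and $\Delta$.

No balance condition or prior knowledge of out-degrees is needed. We consider two message sizes.

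With *unrestricted messages*, flooding delivers all local data to all agents in $\Delta$ rounds.

With *short messages*, the agents first flood their in-neighbor lists once and agree on a shortest-path tree directed toward agent 1. Afterwards, a sum of local vectors or a maximum of local scalars can be computed along the tree and announced in $2\Delta$ rounds, using $O(m)$ numbers per message.

In both cases, agent 1 draws and announces all random vectors.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

Consider the problem
$$\min_{\zeta\in\Omega}\ \psi(\zeta):=\sum_{i\in\mathcal V}\psi_i(\zeta),\qquad \Omega=\bigcap_{i=0}^N\Omega_i. \tag{2}$$
Here $\Omega_0=\mathbb B(0,D)$ is known to everyone. For $i\in\mathcal V$, the set $\Omega_i\subseteq\mathbb R^m$ is closed and convex. It is accessible only to agent $i$, and only through calls to $P_{\Omega_i}$. Define the convex, 1-Lipschitz function
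$$d(x)=\max_i\operatorname{dist}(x,\Omega_i).$$

*Assumption 2:* The set $\Omega$ contains a ball $\mathbb B(c,r)$. The radius $r>0$ is known and the center $c$ is unknown. We put $R=D/r\ge1$.

*Assumption 3:* Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, and agent $i$ can evaluate its proximal map. The sum $\psi$ is $\mu$-strongly convex on $\Omega_0$.

We write $G=NL$, and denote the minimizer and the optimal value by $\zeta^*$ and $\psi^*$.

*Remark 1:* Assumption 2 quantifies the nonempty-interior condition that [1] offers as sufficient for regularity. Assumption 3 is used only in Theorem 3 and Corollary 2. No individual cost has to be strongly convex.

### B. Algorithm Design

We use a smooth or max-type surrogate $f$ for $d^2$, together with convex models $\ell_v$ of $f$. With unrestricted messages, take $\beta=1$ and
$$f=\tfrac12d^2,\qquad \ell_v(y)=\max_i\Big\{\tfrac12\operatorname{dist}(v,\Omega_i)^2+\langle v-P_{\Omega_i}(v),y-v\rangle\Big\}.$$
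With short messages, take $p=2\log_2(N+2)$, $\beta=2(p-1)$, and
$$f(y)=\tfrac12\Big(\sum_i\operatorname{dist}(y,\Omega_i)^p\Big)^{2/p},\qquad \ell_v(y)=f(v)+\langle\nabla f(v),y-v\rangle.$$
This choice of $p$ leaves room for one additional set, which Corollary 1 needs.

The inner routine is a standard form of Nesterov's accelerated method [15], [16]. Suppose that a function $h$ has convex models $\hat h_v$ satisfying
$$\hat h_v(y)\le h(y)\le\hat h_v(y)+\tfrac\gamma2\|y-v\|^2\quad\text{for all }v,y. \tag{3}$$
Put $a_j=j/(2\gamma)$ and $A_j=j(j+1)/(4\gamma)$. Starting from $y_0=z_0=w$, iterate
$$\begin{aligned}
v_j&=(A_{j-1}y_{j-1}+a_jz_{j-1})/A_j,\\
z_j&=\arg\min_z\big\{a_j\hat h_{v_j}(z)+\tfrac12\|z-z_{j-1}\|^2\big\},\\
y_j&=(A_{j-1}y_{j-1}+a_jz_j)/A_j.
\end{aligned} \tag{4}$$

We apply it to the *chord objective*
$$h(y)=f(y+\sigma\xi)+f(y-\sigma\xi), \tag{5}$$
with $\hat h_v(y)=\ell_{v+\sigma\xi}(y+\sigma\xi)+\ell_{v-\sigma\xi}(y-\sigma\xi)$ and $\gamma=2\beta$. The violation of a chord with midpoint $y$ is measured by
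$$e(y,v)=\max\{d(y+v),\,d(y-v)\}.$$
This function is jointly convex, and it is even in $v$.

Fix
$$s=\tfrac1{16},\qquad q=\tfrac s2,\qquad b=s^{-4},\qquad n=\lceil\log_2(2^{30}mR^4)\rceil.$$
Let $K$ be the smallest positive integer such that
$$A:=\frac{K(K+1)}{8\beta}\ge\max\Big\{1,\frac{2^{18}R^2}{n}\Big\}. \tag{6}$$
Then $K\ge2$. Minimality and $(K+1)/(K-1)\le3$ give $A\le2^{20}R^2$.

**Random chord algorithm (RCA).** Initialize $x_0=\hat c_0=0$, $\tau_0=D$, and $\delta_0=D/\sqrt{Am}$. For $k=0,\dots,n-1$, do the following.

1. Set
$$t_k=\frac{\tau_k}{\tau_k+r},\qquad w_k=(1-t_k)x_k+t_k\hat c_k,\qquad \sigma_k=(1-t_k)\delta_k.$$
2. For a vector $\xi$, let $y(\xi),z(\xi)$ be the result of $K$ iterations of (4), started at $w_k$ and applied to (5) with $\sigma=\sigma_k$. Put $\rho(\xi)=e(y(\xi),\sigma_k\xi)$. Evaluate these three functions at $b$ fresh independent standard Gaussian vectors, and call the sample means $\bar y_k,\bar z_k,\bar\rho_k$.
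3. Update
$$\begin{aligned}
x_{k+1}&=\bar y_k,&\hat c_{k+1}&=\hat c_k+\frac{\bar y_k+\bar z_k-2w_k}{8t_k},\\
\tau_{k+1}&=\max\{qt_kr,\ \bar\rho_k\},\qquad&\delta_{k+1}&=s\sigma_k.
\end{aligned} \tag{7}$$

The output is $x_n$.

All agents hold the same copy of these variables. A *step* consists of at most two projections per agent at commonly known points, followed by an exchange as in Section II-B. It takes $O(\Delta)$ rounds. RCA uses $nb(K+1)$ steps.

*Remark 2:* The vector $\hat c_k$ estimates $c$, the number $\tau_k$ tracks the chord violation, and $\delta_k$ sets the chord length. The aim is to make $\delta_k/\tau_k$ large. Chords are suggested by the theorem of Ewald, Larman, and Rogers [17]: almost no direction is parallel to a segment in the boundary of a convex body. That theorem concerns exact chords and is not used in our proofs. Gaussian perturbations also appear in randomized smoothing [21]. Here each perturbation stays fixed during an inner run.

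The first lemma is a classical observation [18], [2].

*Lemma 1:* Let Assumption 2 hold.

a) For $t\in[0,1]$, $\ d((1-t)x+tc)\le[(1-t)d(x)-tr]_+$.

b) $\operatorname{dist}(x,\Omega)\le2R\,d(x)$.

c) If $d(x)\le\nu$ and $0<\nu\le r$, then $\Omega\cap\mathbb B(x,5R\nu)$ contains a ball of radius $\nu$.

*Proof:* Each $\Omega_i$ contains the ball of radius $tr$ centered at $(1-t)P_{\Omega_i}(x)+tc$. This center is within $(1-t)d(x)$ of $(1-t)x+tc$, which proves a).

Note that $\|x-c\|\le d(x)+2D$, and that $(a+2D)/(a+r)\le2R$ for $a\ge0$. Taking $t=d(x)/(d(x)+r)$ gives b).

For c), take $t=2\nu/(\nu+r)$, so that $tr-(1-t)\nu=\nu$. The ball of radius $\nu$ about $(1-t)x+tc$ then lies in every $\Omega_i$. Its center is within $4R\nu$ of $x$. □

*Lemma 2:* For both choices of $f$, and for at most $N+2$ sets,
$$\tfrac12d^2\le f\le d^2,\qquad \ell_v(y)\le f(y)\le\ell_v(y)+\tfrac\beta2\|y-v\|^2.$$

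*Proof:* Each function $\frac12\operatorname{dist}(\cdot,\Omega_i)^2$ is convex with 1-Lipschitz gradient $I-P_{\Omega_i}$. This settles the first choice.

For the second choice, $f$ is convex, and the first pair of inequalities follows from $(N+2)^{2/p}=2$. For a tuple $\mathbf v=(v_i)$, put $\Sigma=\sum_i\|v_i\|^p$ and $\Theta(\mathbf v)=\frac12\Sigma^{2/p}$. The function $\Theta$ is continuously differentiable. Away from the origin, its second derivative in direction $(h_i)$ is at most
$$(p-1)\Sigma^{2/p-1}\sum_i\|v_i\|^{p-2}\|h_i\|^2\le(p-1)\Big(\sum_i\|h_i\|^p\Big)^{2/p},$$
by Hölder's inequality. Now $f(y)\le\Theta\big((y-P_{\Omega_i}(v))_i\big)$, with equality at $y=v$. Thus the convex function $f$ is differentiable at $v$, with gradient $\Sigma^{2/p-1}\sum_i\|v_i\|^{p-2}v_i$ for $v_i=v-P_{\Omega_i}(v)$, read as zero if $\Sigma=0$. Taking $h_i=y-v$ gives the quadratic upper bound. □

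In particular, the chord objective satisfies (3), and
$$\tfrac12e(y,\sigma\xi)^2\le h(y)\le2e(y,\sigma\xi)^2. \tag{8}$$

*Lemma 3:* Under (3), the iterates (4) satisfy, for every $\omega$ and $j$,
$$A_jh(y_j)+\tfrac12\|z_j-\omega\|^2\le A_jh(\omega)+\tfrac12\|w-\omega\|^2. \tag{9}$$
If $h\ge0$, then also
$$A_Kh(y_K)+\tfrac12\|y_K-w\|^2+\tfrac12\|z_K-w\|^2\le2A_Kh(\omega)+\langle y_K+z_K-2w,\ \omega-w\rangle. \tag{10}$$

*Proof:* We have $y_j-v_j=(a_j/A_j)(z_j-z_{j-1})$ and $\gamma a_j^2\le A_j$. By (3), convexity of the model, and the definition of $z_j$,
$$\begin{aligned}
A_jh(y_j)&\le A_{j-1}h(y_{j-1})+a_j\hat h_{v_j}(z_j)+\tfrac12\|z_j-z_{j-1}\|^2\\
&\le A_{j-1}h(y_{j-1})+a_jh(\omega)+\tfrac12\|z_{j-1}-\omega\|^2-\tfrac12\|z_j-\omega\|^2.
\end{aligned}$$
Summing gives the standard estimate (9). It can be rewritten as
$$A_jh(y_j)+\tfrac12\|z_j-w\|^2\le A_jh(\omega)+\langle z_j-w,\omega-w\rangle. \tag{11}$$
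Suppose $h\ge0$. Since $y_K=\sum_ja_jz_j/A_K$, averaging (11) with weights $a_j/A_K$ yields
$$\tfrac12\|y_K-w\|^2\le A_Kh(\omega)+\langle y_K-w,\omega-w\rangle.$$
Adding (11) for $j=K$ proves (10). □

The next notion is the main tool of the analysis. A *$\delta$-certificate* is an even, square-integrable map $(Y,H):\mathbb R^m\to\mathbb R^m\times\mathbb R$ such that
$$e(Y(\xi),\delta\xi)\le H(\xi)\quad\text{for all }\xi.$$
It specifies an approximate chord in every direction. The algorithm never computes a whole certificate.

*Lemma 4:* Let $(Y,H)$ be a $\delta$-certificate.

a) $(T_sY,T_sH)$ is an $s\delta$-certificate.

b) If $\varrho:=\delta\sqrt{2/\pi}-\mathbb EH>0$, then $\mathbb B(\mathbb EY,\varrho)\subseteq\Omega$.

*Proof:* For a), apply Jensen's inequality to the jointly convex function $e$, using $\mathbb E_{\xi'}[s\xi+\sqrt{1-s^2}\,\xi']=s\xi$.

For b), fix $i$ and a unit vector $a$. Both points $Y(\xi)\pm\delta\xi$ are within $H(\xi)$ of $\Omega_i$, so
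$$\sup_{x\in\Omega_i}\langle a,x\rangle\ge\langle a,Y(\xi)\rangle+\delta|\langle a,\xi\rangle|-H(\xi).$$
The right side has expectation $\langle a,\mathbb EY\rangle+\varrho$. Since $a$ is arbitrary and $\Omega_i$ is closed and convex, $\Omega_i$ contains the ball. □

*Remark 3:* The operator $T_s$ shortens the chords by the factor $s$. By (1), it shrinks the fluctuations of their midpoints and violations by the factor $s^2$ or better. Relative to the chord length, the certificate therefore moves closer to a constant. This gain comes from evenness, and it is the reason for using both endpoints in (5).

## IV. Convergence Results

We first prove a descent inequality for one stage. Define certificates recursively by
$$(Y_0,H_0)(\xi)=(0,\ D+\delta_0\|\xi\|),\qquad (Y_{k+1},H_{k+1})=(T_sy,\ T_s\rho),$$
where $y$ and $\rho$ are the functions of stage $k$. Put
$$U_k=\mathbb E_\xi\Big[\|Y_k(\xi)-x_k\|^2+A\,(H_k(\xi)-\tau_k)_+^2\Big],$$
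$$u_k=\frac{r^2U_k}{\tau_k^2},\qquad \Psi_k=u_k+\|\hat c_k-c\|^2.$$
Let $\mathbb E_k$ denote expectation conditional on the samples drawn before stage $k$.

*Theorem 1:* Under Assumption 2, $(Y_k,H_k)$ is a $\delta_k$-certificate for every $k$. Moreover, $\Psi_0\le D^2$ and
$$\mathbb E_k\Psi_{k+1}+\frac{A}{32\,t_k^2}\,\mathbb E_k\bar\rho_k^2\le\Psi_k. \tag{12}$$

*Proof:* Since $d(0)\le D$ and $d$ is 1-Lipschitz, $(Y_0,H_0)$ is a $\delta_0$-certificate. Also $U_0=A\delta_0^2m=D^2$, so $\Psi_0\le r^2+(D-r)^2\le D^2$.

Suppose that $(Y_k,H_k)$ is a $\delta_k$-certificate. We condition on the past and drop the index $k$. A superscript $+$ denotes the index $k+1$. Note that $tr=(1-t)\tau$. Define
$$V(\xi)=A\rho(\xi)^2+\|y(\xi)-w\|^2+\|z(\xi)-w\|^2,\qquad g(\xi)=y(\xi)+z(\xi)-2w,$$
so that $\|g\|^2\le2V$.

*Step 1: Compare the inner run with the certificate.* Fix $\xi$ and take $\omega=(1-t)Y(\xi)+tc$. Then
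$$\omega\pm\sigma\xi=(1-t)(Y(\xi)\pm\delta\xi)+tc.$$
Lemma 1a) gives $e(\omega,\sigma\xi)\le(1-t)(H(\xi)-\tau)_+$. Also,
$$\omega-w=(1-t)(Y(\xi)-x)+t(c-\hat c).$$
Inserting these relations into (10) and using (8), we obtain
$$\tfrac12V\le4A(1-t)^2(H-\tau)_+^2+(1-t)\langle g,Y-x\rangle+t\langle g,c-\hat c\rangle.$$
The middle term is at most $\frac1{16}\|g\|^2+4(1-t)^2\|Y-x\|^2$. Hence
$$\tfrac38V\le4(1-t)^2\big[\|Y-x\|^2+A(H-\tau)_+^2\big]+t\langle g,c-\hat c\rangle. \tag{13}$$

The last term is at most $\frac18V+4t^2\|c-\hat c\|^2$, so $V$ is integrable. The functions $y$ and $\rho$ are continuous. They are even because (5) and its models are unchanged when $\xi$ is replaced by $-\xi$. Thus $(y,\rho)$ is a $\sigma$-certificate. By Lemma 4a), $(Y^+,H^+)$ is a $\delta^+$-certificate.

*Step 2: Charge the last term of (13) to the estimate of $c$.* Let $\bar g$ be the sample mean of $g$. Put $\bar V=\mathbb E_\xi V$ and
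$$\Gamma=\|\hat c-c\|^2-\mathbb E_k\|\hat c^+-c\|^2.$$
Expanding the square with $\hat c^+=\hat c+\bar g/(8t)$ gives
$$t\langle\mathbb E_\xi g,c-\hat c\rangle=4t^2\Gamma+\tfrac1{16}\mathbb E_k\|\bar g\|^2\le4t^2\Gamma+\tfrac18\bar V.$$
Integrate (13), substitute this bound, and use $(1-t)/t=r/\tau$. The result is
$$\bar V/t^2\le16(u+\Gamma). \tag{14}$$

*Step 3: Bound the fluctuation of the new certificate.* By (1) and the independence of the $b=s^{-4}$ samples,
$$\mathbb E_k\mathbb E_\xi\|T_sy(\xi)-\bar y\|^2\le\big(s^4+\tfrac1b\big)\mathbb E_\xi\|y-\mathbb E_\xi y\|^2\le2s^4\,\mathbb E_\xi\|y-w\|^2.$$
The cross term vanishes because $T_s$ preserves the mean. Since $\tau^+\ge\bar\rho$, the same argument gives
$$\mathbb E_k\mathbb E_\xi(T_s\rho-\tau^+)_+^2\le\mathbb E_k\mathbb E_\xi(T_s\rho-\bar\rho)^2\le2s^4\,\mathbb E_\xi\rho^2.$$
Therefore $\mathbb E_kU^+\le2s^4\bar V$. Using $\tau^+\ge qtr$, we get
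$$\mathbb E_ku^+\le\frac{2s^4}{q^2}\,\frac{\bar V}{t^2}=\frac{\bar V}{32t^2}. \tag{15}$$

*Step 4: Combine the estimates.* By (14) and (15),
$$\Psi-\mathbb E_k\Psi^+=u+\Gamma-\mathbb E_ku^+\ge\frac{\bar V}{32t^2}.$$
Finally, $\bar V\ge A\,\mathbb E_\xi\rho^2\ge A\,\mathbb E_k\bar\rho^2$. This proves (12). □

*Theorem 2:* Let Assumptions 1 and 2 hold. RCA takes $O(\Delta\sqrt\beta\,(R\sqrt n+n))$ rounds, where $n=O(\log(2mR))$. With probability at least $3/4$,
$$\mathbb B(x_n,\delta_n/2)\subseteq\Omega\qquad\text{and}\qquad\delta_n\ge2^{-6n}r.$$

*Proof:* By (6), $K=O(\sqrt\beta\,(1+R/\sqrt n))$. This gives the number of rounds.

Put $M_k=\max\{1,\bar\rho_k/(qt_kr)\}$. By (7),
$$\tau_{k+1}=qt_krM_k=q(1-t_k)\tau_kM_k,\qquad \frac{\delta_{k+1}}{\tau_{k+1}}=\frac2{M_k}\,\frac{\delta_k}{\tau_k}. \tag{16}$$
We have $\log_2\max\{1,a\}\le a^2/2$ for $a\ge0$. Summing (12) and using (6) therefore gives
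$$\mathbb E\sum_{k<n}\log_2M_k\le\frac1{2q^2r^2}\cdot\frac{32D^2}{A}=\frac{2^{14}R^2}{A}\le\frac n{16},\qquad \mathbb Eu_n\le D^2.$$
By Markov's inequality, with probability at least $3/4$ both
$$\prod_{k<n}M_k\le2^{n/2}\qquad\text{and}\qquad U_n\le8R^2\tau_n^2$$
hold. We work on this event.

By (16), the choice of $n$, and $A\le2^{20}R^2$,
$$\delta_n/\tau_n\ge2^{n/2}/\sqrt{Am}\ge20R. \tag{17}$$
Since $A\ge1$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E_\xi Y_n-x_n\|+\mathbb E_\xi H_n\le\tau_n+\sqrt{2U_n}\le5R\tau_n\le\delta_n/4.$$
As $\sqrt{2/\pi}>3/4$, Lemma 4b) shows that $\mathbb B(x_n,\delta_n/2)\subseteq\Omega$.

Finally, $\delta_n=\delta_0s^n\prod_{k<n}(1+\tau_k/r)^{-1}$. Here $1+\tau_0/r\le2R$ and $1+\tau_{k+1}/r\le2M_k$. Also $\sqrt{Am}\le2^{n/2}$ by (17). Thus
$$\delta_n\ge\frac{r}{\sqrt{Am}}\,2^{-4n}\,2^{-n}\,2^{-n/2}\ge2^{-6n}r.\qquad\square$$

*Remark 4:* An individual stage need not make progress. Inequality (12) charges the losses of all $n$ stages to one budget $D^2$. This is why about $R/\sqrt n$ iterations per stage suffice, and why the logarithm appears under a square root.

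From now on, write
$$\Lambda=R\min\{R,\sqrt{\log(2mR)}\}.$$

*Corollary 1:* Let Assumptions 1 and 2 hold. The agents can find a common point of $\Omega$, with no possibility of error, in $O(\Delta\sqrt\beta\,\Lambda)$ expected rounds. If they know a point $x$ and a number $\nu>0$ with $d(x)\le\nu$, the point can be found within distance $5R\nu$ of $x$ at the same order of cost.

*Proof:* Membership in $\Omega$ can be tested in one step. If $n\le R^2$, repeat RCA until its output passes the test. The expected number of runs is at most $4/3$.

If $n>R^2$, use the perceptron rule [9], starting from the origin. While the current point $\zeta$ violates some $\Omega_i$, replace it by $\zeta-ra$, where $a$ is the unit vector along $\zeta-P_{\Omega_i}(\zeta)$. Since $c+ra\in\Omega_i$, we have $\langle a,\zeta-c\rangle\ge r$. Each correction thus lowers $\|\zeta-c\|^2$ by at least $r^2$, and there are at most $R^2$ corrections.

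For the second claim, suppose first that $\nu\ge r$. Then every point of $\Omega$ is within $\nu+2D\le3R\nu$ of $x$. If $\nu<r$, use $\mathbb B(x,5R\nu)$ as the known outer ball and keep $\Omega_0$ as an additional set. By Lemma 1c), Assumption 2 holds for this instance with ratio $5R$. □

*Remark 5:* Corollary 1 can be appended to any distributed method. Suppose that an estimate has cost error and distance to $\Omega$ of order $1/T$, as stated in [1, Theorem 3]. For Lipschitz costs, it can be turned into an exactly feasible point whose error is still of order $1/T$. The expected number of additional rounds is bounded independently of $T$.

We now combine Corollary 1 with standard smoothing [22], exact penalties [6], and restarts.

*Theorem 3:* Let Assumptions 1–3 hold, and let $0<\varepsilon\le G^2/\mu$. The agents can find a common point $\zeta\in\Omega$ with $\psi(\zeta)-\psi^*\le\varepsilon$, with no possibility of error, in
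$$O\Big(\Delta\sqrt\beta\,\Big[\frac{RG}{\sqrt{\mu\varepsilon}}+\Lambda\Big]\Big)$$
expected rounds.

*Proof:* Define $\Phi(x)=\psi(x)-\psi^*+4GR\,d(x)$. By Lemma 1b), Lipschitz continuity, and strong convexity,
$$\Phi(x)\ge\tfrac\mu2\|P_\Omega(x)-\zeta^*\|^2+2GR\,d(x).$$
Consequently, if $\Phi(x)\le2\eta$ and $\eta\le G^2/\mu$, then
$$d(x)\le\frac{\eta}{GR},\qquad \|x-\zeta^*\|\le2\sqrt{\frac\eta\mu}+\frac{2\eta}G\le4\sqrt{\frac\eta\mu}. \tag{18}$$

*Step 1: Initialize.* Find $x\in\Omega$ by Corollary 1. Since $\frac\mu2\|x-\zeta^*\|^2\le\Phi(x)\le G\|x-\zeta^*\|$, we have $\Phi(x)\le2\eta$ for $\eta=G^2/\mu$.

*Step 2: Halve $\eta$.* Put $\lambda=\eta/(2NL^2)$, and let
$$\psi_i^\lambda(y)=\min_z\Big\{\psi_i(z)+\frac{\|z-y\|^2}{2\lambda}\Big\}.$$
This Moreau envelope is convex and lies between $\psi_i-\lambda L^2/2$ and $\psi_i$. Its gradient is $1/\lambda$-Lipschitz and is obtained from one proximal evaluation. Set
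$$h=\sum_i\psi_i^\lambda+\frac{32G^2R^2}{\eta}\,f.$$
Then $h(\zeta^*)\le\psi^*$. Since $4GR\,d\le16G^2R^2d^2/\eta+\eta/4$, we also have $\Phi\le h-\psi^*+\eta/2$.

Linearize the envelopes and use $\ell_v$ for $f$. This gives models satisfying (3) with $\gamma=34\beta G^2R^2/\eta$. Run (4) from $x$. By (9) and (18),
$$h(y_j)-h(\zeta^*)\le\frac{1088\,\beta G^2R^2}{\mu j^2}\le\frac\eta2\qquad\text{for }j=\Big\lceil\frac{47\sqrt\beta\,GR}{\sqrt{\mu\eta}}\Big\rceil.$$
Hence $\Phi(y_j)\le\eta$. Replace $(x,\eta)$ by $(y_j,\eta/2)$, and repeat until $\eta\le\varepsilon/7$. The iteration counts grow geometrically, so they sum to $O(\sqrt\beta\,RG/\sqrt{\mu\varepsilon})$. Each iteration takes $O(\Delta)$ rounds.

*Step 3: Restore feasibility.* Apply Corollary 1 with $\nu=\eta/(GR)$. It returns $\zeta\in\Omega$ with $\|\zeta-x\|\le5\eta/G$. Therefore $\psi(\zeta)-\psi^*\le7\eta\le\varepsilon$. □

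## V. A Worst-Case Example

We now show that these bounds cannot be improved in high dimension. Messages and local computation are unrestricted, and the agents may share random bits. We hide a chain by a random rotation, as in [19], and split it between two distant agents, as in [20]. The chain is built from cones so that the feasible set retains a large ball.

Fix integers $J,B\ge1$ and put
$$M=JB,\qquad \theta=\frac{2^{-J}}{14B},\qquad \kappa=\frac1{4\sqrt B}.$$
For $x\in\mathbb R^M$, set $x_0=1$ and $\chi_j(x)=(x_{j-1}-x_j-2\theta)_+$. For $i\in\{1,2\}$ and $l\le M$, let $C_i^l$ be the set of $x$ such that
$$\Bigg(\sum_{\substack{kB<j\le(k+1)B\\ j\le l,\ j\equiv i\ (\mathrm{mod}\ 2)}}\chi_j(x)^2\Bigg)^{1/2}\le\kappa\,(x_{kB}+\theta) \tag{19}$$
for all $0\le k<J$ with $kB\le l$. This set is closed and convex, involves only $x_1,\dots,x_l$, and contains $C_i:=C_i^M$.

*Lemma 5:*

a) $C_1\cap C_2$ contains $\mathbb B(\mathbf 1,\kappa/2)$.

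b) If $l\equiv i\pmod 2$, $x\in C_i^l$, and $|x_j|\le\theta$ for all $j>l$, then $x\in C_i$.

c) If $x$ is within $\eta=2^{-J-2}\cdot\kappa/2$ of both $C_1$ and $C_2$, then $x_M>\theta$.

*Proof:* The terms of one parity involve disjoint pairs of coordinates. Hence the left side of (19) is $\sqrt2$-Lipschitz. On the ball in a), it is at most $\kappa/\sqrt2$, while the right side is at least $7\kappa/8$.

In b), every omitted term has $j\ge l+2$ and therefore vanishes. Every omitted inequality has a nonnegative right side.

In c), the inequalities (19) with $l=M$ hold up to an additive error $2\eta$. Adding the two parities and using the Cauchy–Schwarz inequality gives
$$\sum_{kB<j\le(k+1)B}\chi_j(x)\le\tfrac12(x_{kB}+\theta)+4\sqrt B\,\eta.$$
Thus $x_{(k+1)B}\ge\frac12x_{kB}-3B\theta-4\sqrt B\,\eta$. Iterating from $x_0=1$ yields
$$x_M\ge2^{-J}-6B\theta-8\sqrt B\,\eta=2^{-J}\big(1-\tfrac37-\tfrac14\big)>\theta.\qquad\square$$

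*Theorem 4:* There is an absolute constant $R_0$ such that the following holds for every digraph satisfying Assumption 1, every $D>0$, and every $R\ge R_0$. Consider an algorithm limited to $Q$ projections per agent. Let $\zeta$ be the output of a fixed agent after $T$ rounds.

a) Suppose that $m\ge R^6$ and $Q\le\exp(m^{1/4})$. Let $J$ be an integer with $1\le J\le\min\{R^2/256,\ (\log_2m)/12\}$. If $T<\Delta R\sqrt J/128$, then some instance satisfying Assumption 2 has
$$\Pr\big[d(\zeta)\le2^{-J-2}r\big]\le1/4.$$

b) Suppose that the algorithm is deterministic and $m\ge R^2+2Q+1$. If $T<\Delta R^2/2048$, then some instance satisfying Assumption 2 has $\zeta\notin\Omega$.

*Proof:* We take $R_0\ge128$.

*Step 1: Build the instance.* In a), take $B=\lfloor R/(16\sqrt J)\rfloor$, so that $M\ge R\sqrt J/32$. In b), take $J=\lfloor R^2/256\rfloor$ and $B=1$. In both cases,
$$16B\sqrt J\le R,\qquad 4\le M\le R^2/256,\qquad T<\Delta M/4.$$
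By scaling, we may assume $D=2\sqrt M$. Then $r=D/R\le\kappa/2$.

Label two agents 1 and 2 so that information needs $\Delta$ rounds to travel from agent 2 to agent 1. For orthonormal vectors $o_1,\dots,o_M\in\mathbb R^m$, define
$$\Omega_i^l=\big\{\zeta\in\Omega_0:\ (\langle o_j,\zeta\rangle)_{j\le M}\in C_i^l\big\},\qquad \Omega_i=\Omega_i^M,\qquad i=1,2.$$
All other agents hold $\Omega_0$. By Lemma 5a), Assumption 2 holds with $c=\sum_jo_j$.

*Step 2: Define an idealized run.* A call made after $t$ rounds belongs to epoch $k=\lfloor t/\Delta\rfloor$. In the idealized run, a call by agent $i\in\{1,2\}$ in epoch $k$ is answered by projecting onto $\Omega_i^{2k+i}$. We call $2k+i$ its level. All levels are at most $2T/\Delta+2<M$.

A query of agent 1 in epoch $k$ can depend on answers given to agent 2 only in earlier epochs. A query of agent 2 in epoch $k$ depends only on answers from epochs up to $k$. By induction, the calls of level at most $l$ and their answers are determined by the random bits and $o_1,\dots,o_l$. The idealized output is determined by the random bits and $o_1,\dots,o_{M-1}$.

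Suppose that every answer $a$, of level $l$ say, satisfies
$$|\langle o_j,a\rangle|\le\theta\quad\text{for all }j>l. \tag{20}$$
By Lemma 5b), $a$ then lies in $\Omega_i$. Since $\Omega_i\subseteq\Omega_i^l$, it is also the true projection. Hence the idealized and real runs coincide. By Lemma 5c), the inequality $d(\zeta)\le2^{-J-2}r$ then requires
$$\|\zeta\|\le3\sqrt M\quad\text{and}\quad\langle o_M,\zeta\rangle>\theta. \tag{21}$$

*Step 3: Prove a).* Choose the orthonormal system uniformly at random. Given the random bits and $o_1,\dots,o_l$, each $o_j$ with $j>l$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. Let $a$ be a vector determined by these data, with $\|a\|\le3\sqrt M$. The standard spherical cap bound gives
$$\Pr\big[|\langle o_j,a\rangle|>\theta\big]\le2\exp\Big(-\frac{m\theta^2}{36M}\Big).$$
Since $B^3J\le R^3/4096$, $R^3\le m^{1/2}$, and $4^J\le m^{1/6}$,
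$$\frac{m\theta^2}{36M}=\frac{m\,4^{-J}}{7056\,B^3J}\ge\frac{m^{1/3}}2.$$
Take a union bound over the calls, their levels, the indices $j$, and the output. The probability that (20) fails or (21) holds is at most $2(2Q+1)M^2\exp(-m^{1/3}/2)$. This is at most $1/4$ when $R_0$ is large. By averaging, some fixed orthonormal system gives the claim.

*Step 4: Prove b).* Choose the vectors successively. Let $o_{l+1}$ be orthogonal to $o_1,\dots,o_l$ and to all answers of level at most $l$. Let $o_M$ also be orthogonal to the output. The dimension permits these choices. Then (20) holds and (21) fails. □

Taking the largest admissible $J$ in a) gives a lower bound of order $\Delta\Lambda$ for exact feasibility. This matches Corollary 1 with $\beta=1$.

*Corollary 2:* Let Assumption 1 hold. Let $R\ge R_0$, $0<\varepsilon\le G^2/\mu$, $S=G/\sqrt{\mu\varepsilon}$, and $m\ge(RS)^6+1$. Suppose that an algorithm makes at most $\exp((m-1)^{1/4})$ projections per agent. Suppose also that, on every instance satisfying Assumptions 2 and 3 with these parameters, it returns a feasible $\varepsilon$-optimal point within $T$ rounds with probability at least $1/2$. Then
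$$T\ge c_1\Delta\,(RS+\Lambda)$$
for an absolute constant $c_1>0$. Thus Theorem 3 with $\beta=1$ is optimal in this range.

*Proof:* Write points as $(x,y)\in\mathbb R^{m-1}\times\mathbb R$ and take $D=G/(2\mu)$. Let $\phi(t)=t^2/2$ for $t\le D$, and $\phi(t)=Dt-D^2/2$ otherwise. Use the publicly known costs
$$\psi(x,y)=\tfrac G2y+\mu\,\phi(\|(x,y)\|),\qquad \psi_i=\psi/N.$$
They satisfy Assumption 3. Theorem 4a) gives a lower bound of order $\Delta\Lambda$. This suffices if $S<96$, so assume $S\ge96$.

Take sets $\Omega_i'\subset\mathbb R^{m-1}$ from the family used in Theorem 4a), with $J=1$, outer radius $D'=\sqrt{\varepsilon/\mu}=2D/S$, and ratio $R'=RS/96$. Let $\mathbb B(c',r')$ be their inner ball. Define
$$\Omega_i=\{(x,y):\ \operatorname{dist}(x,\Omega_i')\le4y/R\},\qquad i\in\mathcal V.$$
These sets and $\Omega_0$ contain the ball of radius $D/R$ about $(c',D/2)$. The first component of the projection of $(x,y)$ onto $\Omega_i$ lies on the segment from $x$ to $P_{\Omega_i'}(x)$. This projection is therefore computable from one call to $P_{\Omega_i'}$.

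The point $(c',0)$ is feasible, so $\psi^*\le\varepsilon/2$. Any feasible $\varepsilon$-optimal point thus has $y\le3\varepsilon/G$, and
$$\max_i\operatorname{dist}(x,\Omega_i')\le\frac{12\varepsilon}{GR}=\frac{r'}8.$$
Theorem 4a), applied to the simulated algorithm, now requires $T\ge\Delta R'/128$. Combining the two bounds proves the claim. □

## VI. Conclusion

When nonidentical convex constraints have a common interior ball, randomization reduces the cost of satisfying them exactly from $O(\Delta R^2)$ to $O(\Delta R\min\{R,\sqrt{\log(2mR)}\})$ expected rounds. Within the ranges of Theorem 4 and Corollary 2, this bound and the resulting bound for strongly convex optimization are optimal.

The results concern the order of complexity. The absolute constants are large, and no numerical performance is claimed. The algorithm also relies on exact aggregation over a fixed digraph. It remains open whether the factor $\sqrt{\log N}$ for short messages is necessary, and whether a single row stochastic consensus recursion can achieve the same dependence on $R$ and $m$.

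## References

[1] Q. Huang, Y. Fan, and S. Cheng, "Distributed unbalanced optimization design over nonidentical constraints," *IEEE Trans. Netw. Sci. Eng.*, 2024, doi: 10.1109/TNSE.2024.3374765.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[3] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," *Automatica*, vol. 102, pp. 94–104, 2019.

[4] W. Yu, H. Liu, W. X. Zheng, and Y. Zhu, "Distributed discrete-time convex optimization with nonidentical local constraints over time-varying unbalanced directed graphs," *Automatica*, vol. 134, Art. no. 109899, 2021.

[5] S. Cheng, S. Liang, Y. Fan, and Y. Hong, "Distributed gradient tracking for unbalanced optimization with different constraint sets," *IEEE Trans. Autom. Control*, vol. 68, no. 6, pp. 3633–3640, 2023.

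[6] A. Kundu, F. Bach, and C. Bhattacharyya, "Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach," arXiv:1710.06465.

[7] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson, "Achieving violation-free distributed optimization under coupling constraints," *Automatica*, vol. 185, Art. no. 112774, 2026.

[8] T. Samakhoana and B. Grimmer, "Scalable projection-free optimization methods via multiradial duality theory," arXiv preprint, 2024.

[9] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Math. Theory of Automata*, 1962, pp. 615–622.

[10] V. I. Kolobov, S. Reich, and R. Zalas, "Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems," arXiv:1905.05660.

[11] R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu, and L.-R. Santos, "A finitely convergent circumcenter method for the convex feasibility problem," arXiv:2308.09849.

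[12] N. Soheili and J. Peña, "A smooth perceptron algorithm," *SIAM J. Optim.*, vol. 22, no. 2, pp. 728–737, 2012.

[13] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, no. 3, pp. 291–341, 1996.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[17] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, pp. 1–20, 1970.

[18] L. G. Gubin, B. T. Polyak, and E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, vol. 7, no. 6, pp. 1–24, 1967.

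[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Adv. Neural Inf. Process. Syst.*, 2016.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[21] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, no. 2, pp. 674–701, 2012.

[22] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, pp. 127–152, 2005.
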